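# Minimax Estimation of a Conditional Distribution Function from Nearly Separable Gaussian Functional Fields at Arbitrary Sites

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a spatially correlated sample of Gaussian curves reveals about a conditional distribution function. The covariance of the field is assumed separable, or comparable to a separable one, with small-ball exponent of order $h^{-\tau}$. The conditional law of each response is an $m_1$-Hölder function of its own curve, and conditional covariances obey a weak polynomial bound. For every finite set of sites and every spatial correlation, the minimax risk at a fixed curve is then of order $(1+w)^{-2m_1/\tau}$. Here $w$ is the expected maximum, over the sites, of a scalar Gaussian field with that correlation. The kernel estimator attains this order with data-driven bandwidths. On a lattice, with conditionally independent responses, it converges almost completely at the independent-data rate whenever the canonical correlations tend to zero, however slowly. For Brownian curves in $L^2$ with separable nonnegative correlation, the distance from a Cameron–Martin curve to the nearest observation lies asymptotically between $1/(4w)$ and $1/(2w)$, and both constants are sharp.

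**Keywords:** spatial data; conditional distribution function; Gaussian width; minimax rate; small-ball probability

## 1. Introduction

Kernel methods for functional data average the responses whose curves lie near a target curve. For independent data, the estimator of the conditional distribution function was studied by Ferraty, Laksaci and Vieu [2]. When the curves are Gaussian with polynomially decaying eigenvalues, the best possible rates are powers of $\log n$. This was shown by Mas [3] for regression and by Chagny and Roche [4] for the conditional distribution.

For spatial data, the usual approach is to impose enough decay of dependence to recover the independent-data bound [5,6]. Belguerna et al. [1] state such a bound for quasi-associated functional fields on $\mathbb N^d$. Their hypotheses include a joint small-ball condition and a mixing condition $\sum_i i^\delta\varphi(i)<\infty$ with $\delta>5d$. Long memory is considered in [7]. Recently, Bouka [8] treated lattice fields with polynomial decay of any order, under a polynomial small-ball condition that excludes infinite-dimensional Gaussian curves.

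The authors of [1] stress that the estimator is sensitive to spatial correlation, although the correlation does not appear in their rate. They also leave irregular sites and bandwidth selection open. This suggests a question: *which feature of the sites and of their correlation determines the attainable accuracy?*

For nearly separable Gaussian fields, under the hypotheses of Section 3.1, the answer is one number. Place a scalar Gaussian field with the same correlation on the sites, and let $w$ be its expected maximum. The minimax rate is obtained from the independent-data rate by replacing $\log n$ with $(1+w)^2$. No stationarity, decay of correlation or regularity of the sites is required. To our knowledge, matching bounds for arbitrary sites and correlations have not been available. The quantity $w$ also differs from the effective sample sizes used in spatial regression [9]: the independent-data rate can hold when even the sample mean is inconsistent.

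Gaussian systems are quasi-associated [10], so the model is of the kind considered in [1]. Our results do not contain the mixing theorems, which allow non-Gaussian covariates and responses that depend on other sites' curves.

The upper bound rests on Neeman's noise stability inequality [13], which extends work of Borell [11] and of Isaksson and Mossel [12]. We adapt his argument to operator-valued correlations. The lower bound combines a Chevet-type comparison with the entropy argument of Kuelbs and Li [14]. The sharp constants use Gordon's inequality [15] and the idea behind Goodman's theorem on Gaussian samples [16].

Section 2 presents the model, Section 3 the results, and Section 4 three examples. Section 5 concludes. The proofs are in Appendix A.

## 2. The Model and the Estimator

### 2.1. Model

Let $\mathcal F$ be a real separable Banach space with closed unit ball $U$. Let $\mu$ be a centred Gaussian measure on $\mathcal F$ with infinite-dimensional support. On a countable set $T$ of sites, consider pairs $(A_i,B_i)\in\mathcal F\times\mathbb R$, where the $A_i$ are jointly Gaussian and each has law $\mu$.

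We observe the pairs on a nonempty finite set $I\subset T$. For a fixed $a\in\mathcal F$, the target is $F^a(b)=\mathbb P(B_i\le b\mid A_i=a)$. The estimator of [1,2] is

$$
\widehat F(b)=\frac{\sum_{i\in I}K_i\,H\big((b-B_i)/h_H\big)}{\sum_{i\in I}K_i},\qquad K_i=K\big(\|A_i-a\|/h_K\big),\tag{1}
$$

with $\widehat F=H$ if the denominator vanishes. Put

$$
\phi_a(h)=\mu(a+hU),\qquad N_I(h)=\#\{i\in I:\|A_i-a\|\le h\},\qquad R_I=\min_{i\in I}\|A_i-a\|.
$$

We write $\widehat F_I$ for (1) with the bandwidths

$$
h_K=2^{-\hat l},\qquad h_H=2^{-\hat l^2},\qquad \hat l=\max\{l\ge1:N_I(2^{-l})\ge2^{l^2}\}.\tag{2}
$$

If no integer $l$ qualifies, we set $\hat l=0$ and $\widehat F_I=H$. This rule uses only the observed curves.

### 2.2. Measures of Spatial Dependence

For $f,g\in\mathcal F^*$, let $\Gamma(f,g)=\int fg\,d\mu$ and $\sigma(f)^2=\Gamma(f,f)$. The canonical correlation of two sites is

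$$
\rho_{ij}=\sup\{\mathbb E f(A_i)g(A_j):\sigma(f)\le1,\ \sigma(g)\le1\}.
$$

Let $(\xi_i)_{i\in T}$ be a centred real Gaussian field with unit variances and correlations $r_{ij}$. The **width** of $I$ is

$$
w(I)=\mathbb E\max_{i\in I}\xi_i .
$$

**Definition 1.** *The field $(A_i)$ is nearly separable, with correlation $r$ and constant $\kappa\ge1$, if for all $i,j\in T$ and $f\in\mathcal F^*$,*

$$
1-\rho_{ij}^2\ge\frac{1-r_{ij}^2}{\kappa},\qquad \mathbb E f(A_i-A_j)^2\le2\kappa(1-r_{ij})\sigma(f)^2.\tag{3}
$$

A separable field, meaning one with $\mathbb Ef(A_i)g(A_j)=r_{ij}\Gamma(f,g)$, satisfies (3) with $\kappa=1$. Any field with $\rho_{ij}\le\rho<1$ for all $i\ne j$ satisfies it with $r$ the identity and $\kappa=\max\{2,(1-\rho^2)^{-1}\}$.

## 3. Asymptotic Properties

### 3.1. Notation and Assumptions

Let $V$ be the unit ball of the Cameron–Martin space of $\mu$. It is compact in $\mathcal F$, its support function is $\sigma$, and its multiples are $\mu$-null [19]. Let $\Phi$ be the standard normal distribution function and $\mathcal G$ the $\sigma$-field generated by all the covariates.

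Fix $\Lambda\ge1$ and $m_1,m_2,\eta\in(0,1]$. We use the following hypotheses.

**(H1)** There are $\tau,c_0,C_0>0$ such that, for $0<h\le1$,
$$
e^{-C_0h^{-\tau}}\le\phi_a(h)\le\phi_0(h)\le e^{-c_0h^{-\tau}}.
$$

**(H2)** The field $(A_i)$ is nearly separable, with correlation $r$ and constant $\kappa$.

**(H3)** For all $x,x'\in\mathcal F$ and $b,b'\in\mathbb R$,
$$
|F^x(b)-F^{x'}(b')|\le\Lambda\big(\|x-x'\|^{m_1}+|b-b'|^{m_2}\big).
$$

**(H4)** Given $\mathcal G$, each $B_i$ has distribution function $F^{A_i}$, and for all finite $S\subset T$ and all $b$,
$$
\sum_{i,j\in S}\big|\operatorname{Cov}(\mathbf 1_{B_i\le b},\mathbf 1_{B_j\le b}\mid\mathcal G)\big|\le\Lambda|S|^{2-\eta}.
$$

**(H5)** The kernel $K$ is measurable, vanishes outside $[0,1]$, and lies between two positive constants on $[0,1]$. The function $H$ is a distribution function with a finite first moment.

The middle inequality in (H1) always holds. Fractional Brownian motion with Hurst index $1/\tau$ satisfies (H1) in the uniform and $L^2$ norms when $a$ is in the Cameron–Martin space [17]. The covariance bound in (H4) holds for conditionally independent responses. On $\mathbb Z^d$, it also holds for suitable $\Lambda,\eta$ when the conditional covariances decay uniformly at any polynomial rate.

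Let $\mathcal P$ be the class of response laws satisfying (H3) and (H4). The minimax risk is

$$
\mathcal R(I)=\inf_{\widetilde F}\ \sup_{\mathcal P}\ \mathbb E\|\widetilde F-F^a\|_\infty ,
$$

where the estimators $\widetilde F$ may use the law of the covariate field. The letters $c,C$ denote positive constants that may change from line to line.

### 3.2. Main Results

**Theorem 1.** *Under (H1), (H2) and (H5), for every nonempty finite $I\subset T$,*

$$
c\,(1+w(I))^{-2m_1/\tau}\le\mathcal R(I)\le\sup_{\mathcal P}\mathbb E\|\widehat F_I-F^a\|_\infty\le C\,(1+w(I))^{-2m_1/\tau}.
$$

*The constants depend only on those in (H1)–(H5), and not on $I$ or $r$.*

**Theorem 2.** *Let $I_1\subset I_2\subset\cdots$ be finite sets of sites.*

*(i) Assume (H2), and let $a$ be in the support of $\mu$. Then $\mathcal R(I_n)\to0$ if and only if $w(I_n)\to\infty$.*

*(ii) Under (H1)–(H5), if $w(I_n)\to\infty$, then $\|\widehat F_{I_n}-F^a\|_\infty=O\big(w(I_n)^{-2m_1/\tau}\big)$ almost surely.*

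The next result concerns the sampling scheme of [1] and does not use (H2). For $\mathbf n\in\mathbb N^d$, let $I_{\mathbf n}=\prod_{k\le d}\{1,\dots,n_k\}$ and $\hat{\mathbf n}=n_1\cdots n_d$.

**Theorem 3.** *Let $T=\mathbb N^d$. Assume (H1) and (H3)–(H5), with responses that are independent given $\mathcal G$. Suppose that $\sup_{\|i-j\|\ge q}\rho_{ij}\to0$ as $q\to\infty$. Take deterministic bandwidths such that $h_K\le1$ and $\phi_a(h_K)\ge\hat{\mathbf n}^{-\gamma}$ for large $\hat{\mathbf n}$, where $0<\gamma<1$. Then the estimator (1) on $I_{\mathbf n}$ satisfies*

$$
\sum_{\mathbf n\in\mathbb N^d}\mathbb P\Big(\|\widehat F-F^a\|_\infty>C\big(h_K^{m_1}+h_H^{m_2}\big)\Big)<\infty .
$$

*In particular, $h_K=(2C_0/\log\hat{\mathbf n})^{1/\tau}$ and $h_H=1/\hat{\mathbf n}$ give the almost complete rate $(\log\hat{\mathbf n})^{-m_1/\tau}$.*

The rate in Theorem 1 comes from the distance $R_I$ to the nearest curve. For Brownian curves we can say exactly how well the width determines this distance.

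**Theorem 4.** *Let $\mu$ be Wiener measure on $L^2[0,1]$ and let $a$ be in its Cameron–Martin space. For every $\varepsilon>0$,*

$$
\mathbb P\Big(\tfrac14-\varepsilon\le w(I)R_I\le\tfrac12+\varepsilon\Big)\to1\qquad\text{as }w(I)\to\infty,
$$

*uniformly over finite sets $I$ and separable fields with all $r_{ij}\ge0$. Neither constant can be improved.*

The proofs rest on four lemmas. For separable fields with $M=r\ge0$, the first is Neeman's theorem [13].

**Lemma 1.** *Let $(\zeta_i)_{i\in I}$ be centred Gaussian, with unit variances and correlations $M_{ij}\ge\rho_{ij}$. For every Borel set $E\subset\mathcal F$,*

$$
\mathbb P(A_i\notin E\text{ for all }i\in I)\le\mathbb P\Big(\max_{i\in I}\zeta_i\le\Phi^{-1}(1-\mu(E))\Big).
$$

**Lemma 2.** *Assume (H2). There are $c_1,C_1>0$, depending only on $\kappa$, such that the following holds with $p=C_1e^{-c_1w(I)^2}$. If $k\ge1$ is an integer and $E$ is a Borel set with $\mu(E)\ge2kp$, then*

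$$
\mathbb P\big(\#\{i\in I:A_i\in E\}<k\big)\le2p .
$$

**Lemma 3.** *Assume (H2). There is $C_2\ge1$, depending only on $\kappa$, such that $\mathbb P(R_I\le h)\le e^{-t^2}$ whenever $t\ge C_2(1+w(I))$, $h>0$ and*

$$
\mu\big(16(hU+tV)\big)<1/2.\tag{4}
$$

*Under (H1), condition (4) holds for all $t\ge1$ with $h=c_2t^{-2/\tau}$, where $c_2\in(0,1]$ depends only on $c_0,C_0,\tau$.*

For the last lemma, put

$$
D=\sup_b\frac{\big|\sum_{i\in I}K_i\big(\mathbf 1_{B_i\le b}-F^{A_i}(b)\big)\big|}{\sum_{i\in I}K_i}.
$$

**Lemma 4.** *Assume (H3)–(H5). Let the bandwidths and $\varepsilon\in(0,1]$ be $\mathcal G$-measurable. On the event $k:=N_I(h_K)\ge1$,*

$$
\|\widehat F-F^a\|_\infty\le D+C\big(h_K^{m_1}+h_H^{m_2}\big),\qquad \mathbb P(D>2\varepsilon\mid\mathcal G)\le C\varepsilon^{-3}k^{-\eta}.
$$

*For conditionally independent responses, the last bound can be replaced by $2\varepsilon^{-1}e^{-ck\varepsilon^2}$.*

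Theorem 1 also identifies the designs on which dependence does not affect the rate.

**Corollary 1.** *Assume (H1) and (H2), and let $|I_n|\to\infty$. Then $\mathcal R(I_n)\asymp(\log|I_n|)^{-m_1/\tau}$ if and only if there is $\varepsilon>0$ such that, for all large $n$, the set $I_n$ contains at least $|I_n|^\varepsilon$ sites with pairwise correlations $r_{ij}\le1-\varepsilon$.*

## 4. Worked Examples

In this section the field is separable and (H1) holds. The facts (G1) and (G2) are recalled in Appendix A.

### 4.1. Correlation That Does Not Decay

Let $r_{ij}=0.99$ for all $i\ne j$. The sample mean of the curves is inconsistent. Nevertheless $w(I)\sim0.1\sqrt{2\log|I|}$, so $\widehat F_I$ attains the independent-data rate.

### 4.2. Exponential Correlation at Irregular Sites

Let $r_{ij}=e^{-\|i-j\|}$ on $\mathbb R^d$, the correlation of the spatial perturbation simulated in [1]. Let $L$ be the number of half-open unit cubes of the integer grid that meet $I$.

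By Dudley's entropy bound [18], the sites in one cube have bounded width. Hence (G1) gives $w(I)\le C+\sqrt{2\log L}$. At least $L/2^d$ occupied cubes are at mutual distance at least one, so (G2) gives a matching lower bound for $1+w(I)$. Therefore

$$
\mathcal R(I)\asymp(\log 2L)^{-m_1/\tau},
$$

whatever the number of sites.

### 4.3. Rough Fields on a Fixed Domain

Let $I=\{0,1/n,\dots,1\}$ with $n=4^q$. For $\alpha>0$, take

$$
r_{xy}=\sum_{k\ge1}\big(k^{-\alpha}-(k+1)^{-\alpha}\big)e^{-2^k|x-y|}.
$$

Splitting the sum at $2^k|x-y|=1$ gives $1-r_{xy}\asymp(\log(2/|x-y|))^{-\alpha}$. Dudley's bound yields

$$
w(I)\le C\int_0^2\min\{\sqrt{\log n},\,\varepsilon^{-1/\alpha}\}\,d\varepsilon .
$$

For a lower bound, keep the sites $x=\sum_{k\le q}x_k4^{-k}$ with $x_k\in\{0,1\}$. Put
$$
Y_x=\sum_{j\ge0:\,2^j\le q}2^{-j\alpha/2}g(x_1,\dots,x_{2^j}),
$$
where the $g$'s are independent standard normal variables indexed by words. If $x$ and $y$ first differ at digit $k$, then $\mathbb E(Y_x-Y_y)^2\le Ck^{-\alpha}\le C'\,\mathbb E(\xi_x-\xi_y)^2$. Applying (G2) and maximizing $Y$ one block of digits at a time gives $w(I)\ge c\sum_{2^j\le q}2^{j(1-\alpha)/2}$.

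The two bounds match, so as $n\to\infty$,

$$
\mathcal R(I)\asymp\begin{cases}(\log n)^{-(1-\alpha)m_1/\tau},&\alpha<1,\\ (\log\log n)^{-2m_1/\tau},&\alpha=1,\\ 1,&\alpha>1.\end{cases}
$$

## 5. Conclusions and Perspectives

For nearly separable Gaussian covariates satisfying (H1), and responses in $\mathcal P$, the sites and their correlation affect the minimax order only through the width. The kernel estimator reaches this order without knowing the width, the small-ball exponent or the smoothness.

### Directions for Further Work

Three cases remain open. The first is a strongly nonseparable field, whose principal components have incomparable spatial correlations. The second is a response that depends on neighbouring curves. The third is dense sampling with spatially continuous errors. The last two are excluded by (H4).

## Appendix A

We use the following standard facts [18,19].

**(G1)** Let $Y$ be the almost surely finite supremum of a separable centred Gaussian process with variances at most $s^2$. Then $\mathbb P(\pm(Y-\mathbb EY)\ge x)\le e^{-x^2/(2s^2)}$ for $x\ge0$. For $L$ such suprema, $\mathbb E\max_l(Y_l-\mathbb EY_l)\le s\sqrt{2\log L}$.

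**(G2)** (Sudakov–Fernique.) Of two centred Gaussian processes, the one with larger $L^2$ increments has the larger expected supremum. In particular, $L$ jointly Gaussian standard variables with pairwise correlations at most $1-\varepsilon$ have expected maximum at least $c\sqrt{\varepsilon\log L}$.

**(G3)** (Anderson; Cameron–Martin.) If $E$ is closed, convex and symmetric, then $\mu(x+E)\le\mu(E)$ for all $x$. Moreover, $\mu(x+E)\ge e^{-\lambda^2/2}\mu(E)$ for $x\in\lambda V$.

Below, $A$ has law $\mu$ and $Z$ is standard normal, each independent of everything else. We write $w=w(I)$.

**Proof of Lemma 1.** We follow the method of [13]. For $u\in[0,1]^I$, let $J(u)=\mathbb P(\Phi(\zeta_i)\le u_i\text{ for all }i)$. This function is 1-Lipschitz for the $\ell^1$ norm and equals $\prod_iu_i$ on $\{0,1\}^I$. It suffices to prove

$$
\mathbb EJ\big((g(A_i))_i\big)\le J\big((\mathbb Eg(A_i))_i\big)\tag{A1}
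$$

for measurable $g:\mathcal F\to[0,1]$, and then to take $g=1-\mathbf 1_E$.

By approximation in $L^1(\mu)$, we may replace $A_i$ by $X_i=(f_1(A_i),\dots,f_q(A_i))$, where the $f_k\in\mathcal F^*$ are orthonormal for $\Gamma$. We may also take $g$ smooth on $\mathbb R^q$, with bounded derivatives and values in a compact subinterval of $(0,1)$. The matrices $\Sigma_{ij}=\mathbb EX_iX_j^{\top}$ satisfy $\Sigma_{ii}=\mathrm{Id}$ and $\|\Sigma_{ij}\|_{\rm op}\le M_{ij}$.

These properties persist if we replace $M$ by $(1-\varepsilon)M+\varepsilon\,\mathrm{Id}$ and $X_i$ by $\sqrt{1-\varepsilon}X_i+\sqrt\varepsilon X_i'$, with independent standard Gaussian $X_i'$. Letting $\varepsilon\to0$ at the end, we may assume that $M$ is invertible.

Let $G$ be the distribution function of $\zeta$, and denote partial derivatives by subscripts. Then $G_{ij}\ge0$ for $i\ne j$. The density $\psi$ of $\zeta$ satisfies $\sum_jM_{ij}\partial_j\psi=-z_i\psi$. Integrating in every coordinate except the $i$th gives

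$$
G_{ii}+z_iG_i=-\sum_{j\ne i}M_{ij}G_{ij}.
$$

With $u_i=\Phi(z_i)$, it follows that

$$
J_{ij}=\frac{G_{ij}}{\Phi'(z_i)\Phi'(z_j)}\quad(i\ne j),\qquad J_{ii}=-\frac{\sum_{j\ne i}M_{ij}G_{ij}}{\Phi'(z_i)^2}.
$$

Let $X(t)$ be a Brownian motion with covariance $(\Sigma_{ij})$, and let $P_t$ be the transition semigroup of standard Brownian motion in $\mathbb R^q$. The processes $u_i(t)=P_{1-t}g(X_i(t))$ are martingales. Put $v_i=\nabla P_{1-t}g(X_i(t))/\Phi'(z_i)$. By Itô's formula, the drift of $J(u(t))$ is

$$
\frac12\sum_{i\ne j}G_{ij}\big(\langle v_i,\Sigma_{ij}v_j\rangle-M_{ij}|v_i|^2\big)\le-\frac14\sum_{i\ne j}G_{ij}M_{ij}\big(|v_i|-|v_j|\big)^2\le0 .
$$

All integrands are bounded, so $\mathbb EJ(u(1))\le J(u(0))$. This is (A1). $\square$

**Proof of Lemma 2.** *Step 1: removing signs.* By the Schur product theorem, there is a standard Gaussian field $\xi'$ with correlations $r_{ij}^2$. Let $w'=\mathbb E\max_I\xi'_i$. We claim that

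$$
w\le C(1+w').\tag{A2}
$$

Take a maximal $S\subset I$ with $\|\xi_i-\xi_j\|_2\ge1/2$ for distinct $i,j\in S$. For each $i\in S$, at most one $j\in S$ has $\|\xi_i+\xi_j\|_2<1/4$. Thus $S$ has a subset of size at least $|S|/2$ on which $|r_{ij}|\le31/32$ for $i\ne j$. By (G2), $\sqrt{\log|S|}\le C(1+w')$.

The cells $\{i\in I:\|\xi_i-\xi_j\|_2<1/2\}$, $j\in S$, cover $I$. Within a cell all correlations are positive, so $1-r\le1-r^2$. By (G2), each cell has width at most $w'$. By (G1), $w\le w'+\sqrt{2\log|S|}$, which proves (A2).

*Step 2: hitting one set.* Put $\zeta_i=\sqrt{1-1/(2\kappa)}\,Z+\xi_i'/\sqrt{2\kappa}$. By (3), its correlations satisfy

$$
M_{ij}=1-\frac{1-r_{ij}^2}{2\kappa}\ge\Big(1-\frac{1-r_{ij}^2}{\kappa}\Big)^{1/2}\ge\rho_{ij}.
$$

Its expected maximum is $\omega=w'/\sqrt{2\kappa}$. By (A2), we can choose $c_1,C_1$ so that $e^{-\omega^2/8}\le p$. If $\mu(E')\ge p$, then $\Phi^{-1}(1-\mu(E'))\le\omega/2$. Lemma 1 and (G1) show that the sample misses $E'$ with probability at most $e^{-\omega^2/8}\le p$.

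*Step 3: counting.* Since $\mu$ has no atoms, $E$ splits into $2k$ Borel sets of measure at least $p$. If $E$ contains fewer than $k$ observations, more than $k$ of these sets are missed. The expected number missed is at most $2kp$, and Markov's inequality finishes the proof. $\square$

**Proof of Lemma 3.** Let $|\cdot|_*$ be the norm with unit ball $hU+tV$. Then

$$
|x|_*=\sup_{f\in Q}f(x)\le\|x\|/h,\qquad Q=\{f\in\mathcal F^*:h\|f\|+t\sigma(f)\le1\}.
$$

Put $m=\mathbb E|A|_*$. Markov's inequality and (4) give $m>8$. Since $\sigma\le1/t$ on $Q$, (G3) and (G1) give, for each site $j$,

$$
\mathbb P(|A_j-a|_*\le m/2)\le e^{-m^2t^2/8}\le e^{-8t^2}.\tag{A3}
$$

Let $\varrho(i,j)=\sqrt\kappa\,\|\xi_i-\xi_j\|_2$ and $\delta=1/16$. Take a maximal $\delta$-separated set $S\subset I$ for $\varrho$. By (G2), $\log|S|\le C\kappa w^2$. For $j\in S$, put

$$
Y_j=\max\{|A_i-A_j|_*:i\in I,\ \varrho(i,j)<\delta\}.
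$$

This is the supremum of the Gaussian process $(f,i)\mapsto f(A_i-A_j)$. By (3), its variances are at most $\delta^2/t^2$. Its increments are

$$
f(A_i-A_j)-g(A_k-A_j)=(f-g)(A_i-A_j)+g(A_i-A_k),
$$

with second moment at most $2\delta^2\sigma(f-g)^2+2\varrho(i,k)^2/t^2$. Comparison with the process $\sqrt2\,(\delta f(A)+\sqrt\kappa\,\xi_i/t)$ yields

$$
\mathbb EY_j\le\sqrt2\,(\delta m+\sqrt\kappa\,w/t)\le m/4,
$$

provided that $C_2\ge2\sqrt\kappa$. By (G1),

$$
\mathbb P(Y_j\ge3m/8)\le e^{-8t^2}.\tag{A4}
$$

If none of the events in (A3) and (A4) occurs for $j\in S$, then $|A_i-a|_*>m/8>1$ for all $i\in I$. This implies $R_I>h$. Hence, for $C_2$ large enough,
$$
\mathbb P(R_I\le h)\le2e^{C\kappa w^2-8t^2}\le e^{-t^2}.
$$

Now assume (H1); we argue as in [14]. For $0<\theta\le1/48$, put $s=(\theta/t)^{2/\tau}$, $h=\theta s$ and $\lambda=t/\theta=s^{-\tau/2}$. By (G3), each ball of radius $s$ centred in $\lambda V$ has measure at least $\exp\{-(C_0+\frac12)s^{-\tau}\}$. A maximal packing therefore covers $\lambda V$ by at most $\exp\{(C_0+\frac12)s^{-\tau}\}$ balls of radius $2s$.

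After scaling by $16\theta$, the same number of balls of radius $48h\le1$ covers $16(hU+tV)$. By (G3) and (H1),

$$
\mu\big(16(hU+tV)\big)\le\exp\Big\{\big[C_0+\tfrac12-c_0(48\theta)^{-\tau}\big]s^{-\tau}\Big\}.
$$

Choose $\theta$ so that the bracket is at most $-1$. Since $s\le1$, condition (4) follows, with $c_2=\theta^{1+2/\tau}$. $\square$

**Proof of Lemma 4.** Let $G(b)$ and $\bar G(b)$ be the averages of $\mathbf 1_{B_i\le b}$ and $F^{A_i}(b)$ with weights $K_i/\sum_jK_j$. Then $\widehat F(b)=\int G(b-h_Hy)\,dH(y)$, and (H3) gives the first bound.

Condition on $\mathcal G$. The function $\bar G$ is a continuous distribution function. Choose points at which it takes the values $\varepsilon,2\varepsilon,\dots$ that are below $1$. There are at most $1/\varepsilon$ such points. If $|G-\bar G|\le\varepsilon$ at all of them, monotonicity gives $D\le2\varepsilon$.

Each weight is at most $C/k$, so (H4) gives $\operatorname{Var}(G(b)\mid\mathcal G)\le Ck^{-\eta}$. Apply Chebyshev's inequality at each point, or Hoeffding's inequality in the independent case. $\square$

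**Proof of Theorem 1.** *Upper bound.* Apply Lemma 4 with $\varepsilon=2^{-\hat l}$. We have $D\le1$, and both $2^{3l-\eta l^2}$ and $2^{-m_2l^2}$ are $O(2^{-l})$. Hence

$$
\sup_{\mathcal P}\mathbb E\|\widehat F_I-F^a\|_\infty\le C\,\mathbb E\,2^{-m_1\hat l}.\tag{A5}
$$

Choose $C_3$ such that $\log(2C_12^{l^2})+C_02^{l\tau}\le c_1C_32^{l\tau}$ for all $l\ge1$. By (H1) and Lemma 2 with $k=2^{l^2}$,

$$
\mathbb P(\hat l<l)\le2C_1e^{-c_1w^2}\qquad\text{whenever }w^2\ge C_32^{l\tau}.\tag{A6}
$$

Taking the largest such $l$ bounds (A5) by $C(1+w)^{-2m_1/\tau}$. If no $l\ge1$ qualifies, then $w$ is bounded by a constant, and the trivial risk bound $1$ suffices.

*Lower bound.* Suppose that $0<h\le1$ and $\mathbb P(R_I>h)\ge1/2$. Put $g(x)=(h-\|x-a\|)_+^{m_1}$. Let the $e_i$ be independent standard normal variables, independent of $\mathcal G$. The two models $B_i=e_i$ and $B_i=g(A_i)+e_i$ belong to $\mathcal P$.

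They produce identical data on $\{R_I>h\}$. Their targets differ at $b=0$ by $\Phi(0)-\Phi(-h^{m_1})\ge h^{m_1}/5$. By the triangle inequality,

$$
\mathcal R(I)\ge h^{m_1}/20.\tag{A7}
$$

Lemma 3 allows $h=c_2t^{-2/\tau}$ with $t=C_2(1+w)$. $\square$

**Proof of Theorem 2.** (i) Neither (A5) nor (A7) uses (H1). If $w(I_n)\to\infty$, Lemma 2 and the positivity of $\phi_a$ show that $\hat l\to\infty$ in probability. Then (A5), for any kernels satisfying (H5), gives $\mathcal R(I_n)\to0$.

Otherwise, the widths are bounded. Take $t=C_2(1+\sup_nw(I_n))$. As $h\downarrow0$, the sets in (4) decrease to the null set $16tV$. Thus (4) holds for some fixed $h\in(0,1]$, and (A7) applies for every $n$.

(ii) Let $n_l$ be the first $n$ with $w(I_n)^2\ge C_32^{l\tau}$. By (A6) and the Borel–Cantelli lemma, almost surely $\hat l(I_{n_l})\ge l$ for all large $l$. Since $\hat l(I_n)$ is nondecreasing, $2^{-\hat l(I_n)}=O(w(I_n)^{-2/\tau})$.

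It remains to control $D$. Enumerate $\bigcup_nI_n$ so that each $I_n$ is an initial segment. Fix $l$ and put $\varepsilon=h_K=2^{-l}$. Let $D_{l,k}$ be the value of $D$ for the first $k$ sites with $\|A_i-a\|\le\varepsilon$, or $0$ if there are fewer than $k$.

Put $k_q=\lceil2^{l^2}(1+\varepsilon)^q\rceil$ for $q\ge0$. If $k_q\le k<k_{q+1}$, then $k-k_q\le\varepsilon k_q$, so $D_{l,k}\le D_{l,k_q}+C\varepsilon$. The proof of Lemma 4 applies to these $\mathcal G$-measurable sets of sites and gives

$$
\mathbb P\Big(\sup_qD_{l,k_q}>2\varepsilon\Big)\le C\varepsilon^{-3}\sum_qk_q^{-\eta}\le C\,2^{4l-\eta l^2}.
$$

This is summable in $l$. Hence $\sup_{k\ge2^{l^2}}D_{l,k}=O(2^{-l})$ almost surely, and the first bound of Lemma 4 concludes the proof. $\square$

**Proof of Theorem 3.** Fix $\gamma<\beta<\theta<1$. Choose $\rho\in(0,1)$ so small that $\sqrt{(1-\rho)\theta}-\sqrt{2\rho}>\sqrt\beta$. Choose $q$ such that $\rho_{ij}\le\rho$ whenever $\|i-j\|\ge q$. Let $I'$ consist of the sites of $I_{\mathbf n}$ whose coordinates are all congruent to $1$ modulo $q$. Then $|I'|\ge\hat{\mathbf n}/q^d$.

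Apply Lemma 1 on $I'$ with $\zeta_i=\sqrt\rho\,Z+\sqrt{1-\rho}\,Z_i$, where the $Z_i$ are independent standard normal variables. Put $x=\sqrt{2\log\hat{\mathbf n}}$. A set of measure at least $\hat{\mathbf n}^{-\beta}$ is missed with probability at most

$$
\mathbb P\Big(\max_{I'}\zeta_i\le\sqrt\beta\,x\Big)\le\Phi(-\sqrt2\,x)+\Phi(\sqrt\theta\,x)^{|I'|}\le\hat{\mathbf n}^{-2}+\exp\big(-\hat{\mathbf n}^{1-\theta-o(1)}\big).
$$

Take $k=\lfloor\hat{\mathbf n}^{\beta-\gamma}/2\rfloor$. Step 3 in the proof of Lemma 2 gives $\mathbb P(N_{I_{\mathbf n}}(h_K)<k)=O(\hat{\mathbf n}^{-2})$.

By (H1), $h_K\ge c(\log\hat{\mathbf n})^{-1/\tau}$. The exponential bound of Lemma 4, with $\varepsilon=h_K$, is therefore $O(\hat{\mathbf n}^{-2})$ on $\{N_{I_{\mathbf n}}(h_K)\ge k\}$. Since $h_K\le h_K^{m_1}$ and $\sum_{\mathbf n}\hat{\mathbf n}^{-2}<\infty$, the result follows. $\square$

**Proof of Theorem 4.** *The constant $1/2$.* For Wiener measure on $L^2[0,1]$, we have $-\log\phi_0(h)\sim1/(8h^2)$ [17]. By (G3), the same holds for $\phi_a$. For $h=(\frac12+\varepsilon)/w$,

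$$
\Phi^{-1}(1-\phi_a(h))\le\sqrt{-2\log\phi_a(h)}=\frac{(1+o(1))\,w}{1+2\varepsilon}.
$$

Lemma 1 with $\zeta=\xi$, together with (G1), gives $\mathbb P(R_I>h)\to0$.

For independent curves, $w^2\sim2\log|I|$, so $|I|\,\phi_a((\frac12-\varepsilon)/w)\to0$ for $0<\varepsilon<1/2$. In that case $wR_I\to1/2$ in probability.

*An auxiliary limit.* Put $\Delta(s)=\operatorname{dist}(A-a,sV)$. We claim that

$$
s\,\Delta(s)\to1/4\quad\text{in probability as }s\to\infty.\tag{A8}
$$

If $a\in s_0V$, then $(s-s_0)V\subset a+sV\subset(s+s_0)V$ for $s\ge s_0$. We may therefore take $a=0$.

Write $A=\sum_j\sqrt{\lambda_j}g_je_j$ for the Karhunen–Loève expansion, with $\lambda_j=\pi^{-2}(j-\frac12)^{-2}$. For $\nu>0$, let $x_\nu$ minimize $\|A-x\|^2+\nu\|x\|_{\rm CM}^2$, and put $s_\nu=\|x_\nu\|_{\rm CM}$. Then $x_\nu$ is the point of $s_\nu V$ nearest to $A$. With $y_j=\pi\sqrt\nu\,(j-\frac12)$,

$$
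s_\nu^2=\sum_j\frac{g_j^2}{(1+y_j^2)^2},\qquad \Delta(s_\nu)^2=\nu\sum_j\frac{g_j^2y_j^2}{(1+y_j^2)^2}.
$$

Both $(1+y^2)^{-2}$ and $y^2(1+y^2)^{-2}$ have integral $\pi/4$ over $(0,\infty)$. As $\nu\to0$, both sums therefore have mean asymptotic to $1/(4\sqrt\nu)$, and their variances are $O(\nu^{-1/2})$. Thus $s_\nu^2\sim1/(4\sqrt\nu)$ and $\Delta(s_\nu)^2\sim\sqrt\nu/4$ in probability. Monotonicity of $\Delta$ gives (A8).

*The constant $1/4$.* We use Gordon's inequality [15] in the following form. Suppose that two finite centred Gaussian arrays satisfy $\mathbb EX_{if}X_{jg}\le\mathbb EY_{if}Y_{jg}$, with equality when $i=j$. Then, for all thresholds $t_{if}$,

$$
\mathbb P(\exists i\ \forall f:\ Y_{if}\le t_{if})\le\mathbb P(\exists i\ \forall f:\ X_{if}\le t_{if}).
$$

Take $Y_{if}=f(A_i)+\sigma(f)Z$, $X_{if}=f(A)-\sigma(f)\xi_i$ and $t_{if}=f(a)+h$. The hypothesis holds because

$$
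\mathbb EY_{if}Y_{jg}-\mathbb EX_{if}X_{jg}=(1-r_{ij})\big(\sigma(f)\sigma(g)-\Gamma(f,g)\big).
$$

Let the finite set of functionals increase to a dense subset of the dual unit ball. The event on the left contains $\{R_I\le h,\ Z\le0\}$. By duality, $\Delta(s)=\sup_{\|f\|\le1}\{f(A-a)-s\sigma(f)\}$. With $\xi^*=\max(0,\max_I\xi_i)$, we obtain

$$
\mathbb P(R_I\le h)\le2\,\mathbb P(\Delta(\xi^*)\le h).
$$

By (G1), $\xi^*/w\to1$ in probability, uniformly in $I$ and $r$. The lower bound now follows from (A8).

*Sharpness of $1/4$.* Fix $s>1$ and put $\delta=s/\sqrt{2\log n}$. For large $n$, take

$$
A_i=\sqrt{1-\delta^2}\,A+\delta A^{(i)},\qquad 1\le i\le n,
$$

where the $A^{(i)}$ are independent copies of $A$. This field is separable, with $r_{ij}=1-\delta^2$ for $i\ne j$, and $w\to s$ as $n\to\infty$. By (G3), uniformly in $x\in(s-1)V$,

$$
\mathbb P\big(\|\delta A^{(i)}-x\|\le s^{-2}\big)\ge n^{-(1-1/s)^2}\phi_0(s^{-2}/\delta).
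$$

The right-hand side, multiplied by $n$, tends to infinity. Condition on $A$ and choose $x$ nearest to $a-A$. It follows that $R_I\le\Delta(s-1)+2s^{-2}$ with probability tending to one. Let $s\to\infty$, with $n=n(s)$ large enough. By (A8) and the lower bound already proved, $wR_I\to1/4$ in probability. $\square$

**Proof of Corollary 1.** We always have $w(I)\le\sqrt{2\log|I|}$. By Theorem 1, the stated rate is therefore equivalent to $w(I_n)\ge c\sqrt{\log|I_n|}$ for some $c>0$ and all large $n$. The condition on the sites implies this by (G2).

Conversely, let $S\subset I_n$ be maximal with pairwise correlations at most $1-\varepsilon$. Each $\xi_i$ is within $L^2$ distance $\sqrt{2\varepsilon}$ of some $\xi_j$ with $j\in S$. Hence

$$
w(I_n)\le\sqrt{2\log|S|}+2\sqrt{\varepsilon\log|I_n|}.
$$

Choosing $\varepsilon$ with $(2+\sqrt2)\sqrt\varepsilon\le c$ gives $|S|\ge|I_n|^\varepsilon$. $\square$
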